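# Budgeted Information Reveal in Every Adversarial Bandit Problem: Coin Flips Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In digital health, the device that delivers treatments often receives new data only after a costly nudge. We ask how much regret a budget of $B$ such reveals costs over $T$ rounds, and how the reveals should be timed. We give one answer for all adversarial bandit problems in which the reward earned is observed. Suppose that a problem with $N$ comparators admits high-probability regret $R$ under immediate feedback. Then $B$ reveals suffice for expected regret $\widetilde O((R+\sqrt T+T/B)\log N)$. The reveals are timed by independent coin flips that ignore the data. Under a two-point nondegeneracy condition, every timing rule incurs regret $\Omega(T/B)$ and every fixed schedule incurs $\Omega(T/\sqrt B)$. The proof is a black-box reduction and needs no loss estimator or structural assumption. For example, $\sqrt T$ reveals give $\widetilde O(d^2\sqrt T)$ regret in $d$-dimensional bandit convex optimization.

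## 1 INTRODUCTION

A digital health system often learns in one place and acts in another. Sensor data reach a server continuously, but the patient's phone receives an updated treatment rule only when the patient opens an app. A clinician can prompt the patient to do so, but only a limited number of times.

Gan et al. (2024) model this situation with two agents. A **revealer** sees the data and may pass them on $B$ times. A **recommender** chooses treatments using what it has been told. For linear contextual bandits, they time the reveals by a primal-dual rule, which beats a coin-flipping baseline in their experiments. Their regret bound contains tolerances that the algorithm may raise while running, so it does not by itself give a trade-off between regret and budget. They leave other learning algorithms to future work.

We study the general question behind their model: *for an arbitrary bandit problem, how much regret does a budget of $B$ reveals cost, and how carefully must they be timed?*

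**Our Contributions** We prove that any high-probability regret guarantee survives a reveal budget, up to factors logarithmic in $N$ and $T$ and an additive $\sqrt T+T/B$ (Theorem 1). The revealer simply flips a coin with bias $B/(2T)$ in each round. The term $T/B$ cannot be improved by monitoring the data, and it cannot be attained by a fixed schedule (Proposition 2).

The proof has two new ingredients. First, we bound the loss from stale information by a small multiple of a quantity that the recommender can recover elsewhere (Proposition 1). Second, we recover that quantity from a black-box algorithm, by simulating it on forecasts repeated a heavy-tailed number of times (Proposition 3). The result is information-theoretic, and we make no claim of computational efficiency.

**Related Work** Three lines of research are relevant: (i) batched and delayed bandits, (ii) learning with few switches, and (iii) information-theoretic regret analysis.

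In (i), the closest work is Esfandiari et al. (2021). For adversarial $M$-armed bandits, they prove the rate $\widetilde\Theta(\sqrt{MT}+T/\sqrt B)$ for fixed batches and the lower bound $\Omega(T/B)$ for adaptive ones. Qiao and Wu (2026) study batches imposed by the adversary, where regret scales with the Euclidean norm of the batch lengths, again at least $T/\sqrt B$. The black-box reductions of Arora et al. (2012) and Joulani et al. (2013) turn regret $a\sqrt T$ into $aT/\sqrt B$. Up to logarithms, ours gives $a\sqrt T+T/B$.

In (ii), the rate $\sqrt T+T/B$ is attainable with full information (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018). With bandit feedback, charging for action switches forces $\widetilde\Omega(T^{2/3})$ regret (Dekel et al., 2014). Our recommender may change actions freely, and only its information is limited.

From (iii), we borrow entropy accounting (Russo and Van Roy, 2016) and its combination with minimax duality (Bubeck et al., 2015; Lattimore and Szepesvári, 2019). Our self-bounding argument is in the spirit of Bubeck and Sellke (2020). Averaging an algorithm's play under a reference model, and then changing measure in Hellinger distance, comes from the lower bounds of Foster et al. (2021, 2022).

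## 2 PROBLEM FORMULATION

**Bandit Problem** A problem consists of a finite action set $\mathcal A$, a set $\mathcal Y\subseteq\mathcal A$ of $N\ge2$ comparators, an arbitrary outcome set $\mathcal Z$, a reward function $r:\mathcal A\times\mathcal Z\to[0,1]$, and a feedback map $\Phi$. Before play, an adversary fixes $z_1,\dots,z_T$, where $T\ge2$. Action $A_t$ earns $r(A_t,z_t)$ and generates feedback $\Phi(A_t,z_t)$. Contexts and noise are part of the outcome.

**Assumption 1.** The reward $r(a,z)$ is determined by $a$ and $\Phi(a,z)$.

**Revealer** At the start of round $t$, the revealer sees
$$\mathcal H_t=\big(O_u,A_u,\Phi(A_u,z_u)\big)_{u<t}$$
and chooses $O_t\in\{0,1\}$. If $O_t=1$, it sends $\mathcal H_t$ to the recommender. Let $\tau_t$ be the last $u\le t$ with $O_u=1$, and let $\tau_t=1$ if there is none. The *$\lambda$-coin revealer* draws $O=(O_1,\dots,O_T)$ as independent Bernoulli$(\lambda)$ variables.

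**Recommender** The recommender chooses $A_t$ from $t$, $\mathcal H_{\tau_t}$ and its own randomness. Its regret is
$$\mathrm{Regret}_T=\max_{y\in\mathcal Y}\mathbb E\sum_{t=1}^T\big(r(y,z_t)-r(A_t,z_t)\big).$$
Let $R(T,B)$ be the minimax regret over pairs of agents that always satisfy $\sum_tO_t\le B$.

**Benchmark** For algorithms with immediate feedback, define
$$\bar R(n)=\inf_{\text{algorithms}}\ \sup_{y,\,z_1,\dots,z_n}\ \mathbb E\max_{0\le j\le n}\sum_{i\le j}\big(r(y,z_i)-r(A_i,z_i)\big).$$
This quantity is nondecreasing in $n$, and ordinary high-probability bounds control it (Section 5). Throughout,
$$K=2\log(NT^2),\qquad n=\lceil T/K\rceil,\qquad \rho=\bar R(n)+2\sqrt n,$$
and $C$ denotes a universal constant that may change between lines.

**Framework Overview and Regret Decomposition** We first pass to a Bayesian problem. Both lemmas of this section are proved in Appendix A.

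**Lemma 1.** *Fix the $\lambda$-coin revealer. Suppose that for every finitely supported prior on $(Y,z_1,\dots,z_T)\in\mathcal Y\times\mathcal Z^T$, some recommender satisfies $\mathbb E\sum_t(r(Y,z_t)-r(A_t,z_t))\le x$. Then one recommender has $\mathrm{Regret}_T\le x$ on every outcome sequence.*

Fix such a prior, and extend $r$ linearly to distributions. Put $V(\nu)=\max_{a\in\mathcal A}r(a,\nu)$, with a fixed maximizer $a(\nu)$. Write $h(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for the squared Hellinger distance. It is jointly convex and satisfies $\mathrm{TV}^2\le h\le\mathrm{KL}$. For a distribution $p$ on actions, let
$$h_p(\mu,\nu)=\sum_ap(a)\,h\big(\Phi(a,\mu),\Phi(a,\nu)\big),$$
where $\Phi(a,\nu)$ is the law of the feedback when $z\sim\nu$.

Let $q_u(y)=\mathbb P(Y=y\mid\mathcal H_u)$. Let $\nu_{t,u}$ be the law of $z_t$ given $\mathcal H_u$, and let $\nu^y_{t,u}$ be its law given also $Y=y$. These posteriors do not depend on the recommender's rule, and further conditioning on $O$ does not change them.

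The recommender's *forecast* is $\nu_t=\nu_{t,\tau_t}$, and its *greedy action* is $a_t=a(\nu_t)$. Call the recommender *half-greedy* if it draws $A_t$ afresh from a distribution $p_t$, determined by $(t,\mathcal H_{\tau_t})$, with $p_t(a_t)\ge1/2$. Define
$$c_t=V(\nu_t)-r(p_t,\nu_t)\ge0,\qquad \Delta_t=r(Y,\nu^Y_{t,\tau_t})-r(a_t,\nu^Y_{t,\tau_t}).$$
The Bayesian regret is $\mathbb E\sum_t(\Delta_t+c_t)$.

We split this regret using an *auxiliary model*. When $q_{\tau_t}(y)>0$, let
$$w_t(y)=\min\Big\{1,\frac{4q_t(y)}{q_{\tau_t}(y)}\Big\},\qquad \mu_t^y=\mathbb E\big[w_t(y)\nu^y_{t,t}+(1-w_t(y))\nu_{t,t}\,\big|\,\mathcal H_{\tau_t},O\big].$$
Otherwise let $\mu_t^y=\nu_t$. The outer expectation does not condition on $Y=y$. Thus $\mu_t^y$ retains only what $Y=y$ says about $z_t$ beyond the revealer's data. With the *hidden gain* $g_t=r(Y,\mu_t^Y)-V(\nu_t)$,
$$\mathbb E\sum_t(\Delta_t+c_t)=\underbrace{\mathbb E\sum_t(\Delta_t-g_t)}_{\text{Information Reveal Loss}}+\underbrace{\mathbb E\sum_t(g_t+c_t)}_{\text{Bandit Learning Loss}}.\tag{1}$$

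The auxiliary models are hard to distinguish from the forecasts, however stale those are.

**Lemma 2.** *For a half-greedy recommender, $\mathbb E\exp\big(\frac14\sum_th_{p_t}(\mu_t^Y,\nu_t)\big)\le\sqrt N$. Hence $\sum_th_{p_t}(\mu_t^Y,\nu_t)$ has mean at most $2\log N$, and it exceeds $K$ with probability at most $1/T$.*

## 3 BOUNDING INFORMATION REVEAL LOSS

**Proposition 1.** *Under Assumption 1 and the $\lambda$-coin revealer, every half-greedy recommender satisfies*
$$\mathbb E\sum_t|\Delta_t-g_t|\le\frac17\,\mathbb E\sum_t|g_t|+C\,\frac{\log(2/\lambda)\log N}{\lambda}+3\sqrt{T\log N}.$$

The proof (Appendix B) rests on a property of coin flips. If $X_u\ge0$ is a function of $(\mathcal H_u,Y)$ for each $u$, then
$$\lambda\sum_{u\le t}\mathbb E\big[\mathbf 1\{\tau_t<u\}X_u\big]\le\mathbb E X_{\tau_t}.\tag{2}$$
Indeed, $X_u$ is independent of $O_u,\dots,O_T$, and $\lambda\mathbb P(\tau_t<u)\le\mathbb P(\tau_t=u)$.

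The left side of (2) concerns histories that the recommender has missed, while the right side concerns the history it holds. If missed data would often change its predictions substantially, then it sometimes receives such data in time to use them.

The order $1/\lambda\asymp T/B$ is necessary. Call a problem *$\gamma$-contested*, for $\gamma>0$, if there are comparators $y_+,y_-$ and finitely supported outcome laws $\nu_+,\nu_-$ such that:

- both comparators maximize $r(\cdot,(\nu_++\nu_-)/2)$ over $\mathcal A$;
- $r(y_+,\nu_+)-r(y_-,\nu_+)=\gamma$.

**Proposition 2.** *In a $\gamma$-contested problem, $R(T,B)\ge\gamma^2T/(130B)$ for all $B\ge1$. With a fixed schedule of $B$ reveals, the minimax regret is at least $\gamma T/(4\sqrt{B+1})$.*

This follows from the standard random-block argument (compare Geulen et al., 2010; Esfandiari et al., 2021), given in Appendix C.

## 4 BOUNDING BANDIT LEARNING LOSS

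To cancel the term $\frac17\mathbb E\sum_t|g_t|$, we need more than a small learning loss. We need the positive hidden gains and the exploration costs together to be at most a fraction of the negative hidden gains, up to an additive error.

Fix a *base algorithm* that attains $\bar R(n)$ to within $\sqrt n$. Set
$$J=1+\lceil\log_2T\rceil,\qquad\delta=\frac1{144J^2},\qquad\beta=\frac{40K}{\delta},\qquad k=\frac{32\beta J}{\delta}.$$

**Simulated Run** Draw independent multiplicities $m_t$ with $\mathbb P(m_t=2^j)=2^{-j}/k$ for $0\le j<J$, and $m_t=0$ otherwise. Thus $\mathbb Em_t=J/k$.

In stage $t$, the base algorithm plays $m_t$ further steps against independent draws from $\nu_t$. A step with action $a$ *costs* $V(\nu_t)-r(a,\nu_t)$. The run stops permanently after $n$ steps. It is also *cut* permanently after any step of stage $t$ that leaves its total cost above a threshold $x_t$.

> **Algorithm 1: Exploration from a black box**
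>
> Initialize $x_0=1$. On receiving the forecast $\nu_t$:
>
> 1. Let $x_t$ be the least power of two $x\ge x_{t-1}$ such that, with threshold $x$ in stage $t$, the total cost after stage $t$ exceeds $x$ with probability at most $\delta$.
> 2. Let $b_t(a)$ be the expected number of stage-$t$ steps in which $a$ is played.
> 3. Output $p_t=\beta b_t+\big(1-\beta\sum_ab_t(a)\big)\mathbf 1_{a(\nu_t)}$.

All probabilities here refer to the simulation, so $p_t$ is a deterministic function of $\nu_1,\dots,\nu_t$. The threshold exists because the cost is at most $n$. Since $\beta J/k\le1/2$, a recommender that plays $p_t$ is half-greedy.

**Proposition 3.** *Under Assumption 1, let $\nu_t,\mu_t$ for $t\le T$ be arbitrary finitely supported outcome laws, and let $p_t$ be the output of Algorithm 1. Fix $y\in\mathcal Y$, and put $c_t=V(\nu_t)-r(p_t,\nu_t)$ and $g_t=r(y,\mu_t)-V(\nu_t)$. If $\sum_th_{p_t}(\mu_t,\nu_t)\le K$, then*
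$$\sum_t(c_t+g_t^+)\le\frac14\sum_tg_t^-+CKJ^6\rho,$$
*where $g^\pm=\max\{\pm g,0\}$.*

The proof is in Appendix D. The base algorithm controls only a signed sum of gains. Heavy-tailed repetition occasionally makes one positive gain outweigh all the negative ones, which forces it to control the positive part separately.

**Corollary 1.** *The recommender that applies Algorithm 1 to its forecasts satisfies*
$$\mathbb E\sum_t(g_t+c_t)\le-\frac17\,\mathbb E\sum_t|g_t|+CKJ^6\rho.$$

Adding the two bounds in (1) gives our main result. The remaining details are in Appendix E.

**Theorem 1.** *Consider any problem satisfying Assumption 1 and any $\lambda\in(0,1]$. With the $\lambda$-coin revealer, there is a recommender such that, on every outcome sequence,*
$$\mathrm{Regret}_T\le CK(\log T)^6\big(\bar R(n)+\sqrt n\big)+C\,\frac{\log(2/\lambda)\log N}{\lambda},$$
*where $K=2\log(NT^2)$ and $n=\lceil T/K\rceil$. Consequently, for $1\le B\le T$,*
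$$R(T,B)\le CK(\log T)^6\big(\bar R(n)+\sqrt n\big)+C\,\frac TB\,\log\Big(\frac{4T}B\Big)\log N.$$

**Remark 1** (Optimality). Clearly $R(T,B)\ge R(T,T)$. Suppose that a problem is $\gamma$-contested for a constant $\gamma$, and that its ordinary minimax regret $R(T,T)$ matches $\bar R(T)$ up to logarithms. Then Theorem 1 and Proposition 2 determine $R(T,B)$ as $R(T,T)+T/B$, up to factors logarithmic in $N$ and $T$. The $\sqrt n$ term is absorbed because Appendix C also gives $R(T,T)\ge\gamma\sqrt T/4$.

**Remark 2** (Current context). In Gan et al. (2024), a reveal also shows the current context. Our upper bound does not need this. The lower bounds hold even if histories contain all past outcomes. Delaying each reveal by one round then shows that access to the current context lowers them by at most $B$.

## 5 APPLICATIONS

Here $\widetilde O$ hides powers of $\log T$, $\log M$ and $\log d$. The proof of the following corollary is in Appendix F.

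**Corollary 2.** *With at most $B$ coin-flip reveals, the following regrets are attainable against an oblivious adversary.*

| Problem | Regret |
|---|---|
| $M$ arms with a feedback graph that has all self-loops and independence number $\alpha$ | $\widetilde O(\sqrt{\alpha T}+T/B)$ |
| Contextual bandits with finitely many contexts, $M$ arms and $N$ policies | $\widetilde O\big((\sqrt{MT}+T/B)\log N\big)$ |
| Bandit optimization of 1-Lipschitz convex losses from the unit ball of $\mathbb R^d$ to $[0,1]$ | $\widetilde O(d^2\sqrt T+dT/B)$ |

All three problems are 1-contested, so fixed schedules incur $\Omega(T/\sqrt B)$ in each.

In the second row, the device applies its current policy to the current context. A device that never sees contexts, as in Gan et al. (2024), is covered by the first row with $\alpha=M$. We use bounded realized rewards and compare with the best fixed treatment, whereas they score unrevealed rounds by context-averaged rewards.

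**Conclusion and Future Works** Across adversarial bandit problems, a reveal budget costs about $T/B$, and random timing attains this cost. Several questions remain open:

- Our reduction takes a high-probability guarantee as input and returns one in expectation. Can both be of the same kind?
- Can the factor $K(\log T)^6$ be removed, and can the recommender be made efficient?
- What happens when learnability depends on a hidden parameter that the adversary must hold fixed, such as an unknown transition kernel?

# Appendix

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Deterministic recommenders form a product of copies of $\mathcal A$, which is compact. Randomized recommenders are Radon probability measures on this product and form a weak-* compact set.

The regret against a fixed $(y,z_1,\dots,z_T)$ depends on finitely many coordinates. Hence the randomized recommenders with regret at most $x$ against it form a closed set. By the hypothesis and von Neumann's minimax theorem, any finitely many of these sets intersect. By compactness, they all do. ∎

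*Proof of Lemma 2.* Condition on $O$ throughout. Put $h_t(y)=h_{p_t}(\mu^y_t,\nu_t)$ and $\eta_t(y)=h_{p_t}(\nu^y_{t,t},\nu_{t,t})$, with $\eta_t(y)=0$ if $q_t(y)=0$. Bayes' rule gives
$$\mathbb E\big[\sqrt{q_{t+1}(y)}\mid\mathcal H_t\big]=\sqrt{q_t(y)}\,\big(1-\eta_t(y)/2\big).\tag{3}$$

Consider a maximal interval $[s,s')$ on which $\tau_t=s$. For $t$ in this interval, $p_t$ and $h_t(y)$ are $\mathcal H_s$-measurable, and $\nu_t=\mathbb E[\nu_{t,t}\mid\mathcal H_s]$. Joint convexity and $w_t(y)\le2\sqrt{q_t(y)/q_s(y)}$ give
$$\sqrt{q_s(y)}\,h_t(y)\le2\,\mathbb E\big[\sqrt{q_t(y)}\,\eta_t(y)\mid\mathcal H_s\big].$$
Summing over the interval and telescoping with (3),
$$\mathbb E\big[\sqrt{q_{s'}(y)}\mid\mathcal H_s\big]\le\sqrt{q_s(y)}\Big(1-\frac14\sum_{s\le t<s'}h_t(y)\Big).$$

Therefore $\sum_y\sqrt{q_s(y)}\exp\big(\frac14\sum_{t<s}h_t(y)\big)$ is a supermartingale along the interval endpoints. Its initial value is at most $\sqrt N$. Since $q\le\sqrt q$, its final expectation is at least $\mathbb E\exp\big(\frac14\sum_th_t(Y)\big)$. Jensen's and Markov's inequalities give the two consequences. ∎

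## B Proof of Proposition 1

**Step 1: information.** For a fixed value of $O$, let $\iota_v=I(Y;\mathcal H_{v+1}\mid\mathcal H_v)$ be the conditional mutual information, and let $\kappa_t=\sum_{v=\tau_t}^t\iota_v$. The chain rule gives $\sum_v\iota_v\le\log N$ and, for $u'\le u$,
$$\mathbb E[h(q_u,q_{u'})\mid O]\le\mathbb E[\mathrm{KL}(q_u\|q_{u'})\mid O]=\sum_{v=u'}^{u-1}\iota_v.\tag{4}$$
The number $\iota_v$ depends only on $O_1,\dots,O_v$. It occurs in $\kappa_t$ exactly when $t\ge v$ and $O_{v+1}=\dots=O_t=0$. Hence
$$\sum_t\mathbb E\kappa_t\le\frac{\log N}\lambda.\tag{5}$$

**Step 2: missed predictions.** Let $F_t=r(Y,z_t)-r(a_t,z_t)$. For $\tau_t\le u\le t$, let
$$D_{t,u}=\mathbb E[F_t\mid\mathcal H_u,O,Y].$$
Let $L=2^I$ be the largest power of two not exceeding $1/\lambda$. We claim that
$$\lambda\sum_{t-L<u\le t}\mathbb E\big[\mathbf 1\{\tau_t<u\}D_{t,u}^2\big]\le12\,\mathbb E|\Delta_t|+8\,\mathbb E\kappa_t.\tag{6}$$

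To prove this, put $a_{t,u}=a(\nu_{t,u})$ and define
$$\begin{aligned}
\Delta_{t,u}&=r(Y,\nu^Y_{t,u})-r(a_{t,u},\nu^Y_{t,u}),\\
\Gamma_{t,u}&=V(\nu_{t,u})-r(a_t,\nu_{t,u})\in[0,1],\\
e_{t,u}(a)&=r(a,\nu^Y_{t,u})-r(a,\nu_{t,u}).
\end{aligned}$$
Then $D_{t,u}=\Delta_{t,u}+\Gamma_{t,u}+e_{t,u}(a_{t,u})-e_{t,u}(a_t)$.

On $\{\tau_t\le u\}$, the tower property gives $\mathbb E[\Gamma_{t,u}\mid O]=\mathbb E[\Delta_t-\Delta_{t,u}\mid O]$. Using $\Gamma_{t,u}^2\le\Gamma_{t,u}$ and $\Delta_{t,u}^2\le|\Delta_{t,u}|$, we obtain
$$\mathbb E[D_{t,u}^2\mid O]\le4\,\mathbb E\big[2|\Delta_{t,u}|+|\Delta_t|+e_{t,u}(a_{t,u})^2+e_{t,u}(a_t)^2\,\big|\,O\big].\tag{7}$$

On the same event, given $(\mathcal H_u,O)$, the action $A_t$ is independent of $(Y,z_t)$ and equals $a_t$ with probability at least $1/2$. By Assumption 1 and Pinsker's inequality, for fixed $O$,
$$\mathbb E[e_{t,u}(a_t)^2\mid O]\le I\big(Y;A_t,\Phi(A_t,z_t)\mid\mathcal H_u\big)\le\kappa_t.\tag{8}$$

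Multiply (7) by $\lambda\mathbf 1\{\tau_t<u\}$, sum over $t-L<u\le t$, and take expectations.

- For the first and third terms, apply (2), followed by (8) at $u=\tau_t$. They contribute at most $8\mathbb E|\Delta_t|+4\mathbb E\kappa_t$.
- For the second and fourth terms, use $\lambda L\le1$ and (8). They contribute at most $4\mathbb E|\Delta_t|+4\mathbb E\kappa_t$.

This proves (6).

**Step 3: comparing $g_t$ with $\Delta_t$.** Fix $t$ and write $s=\tau_t$. For $s\le u\le t$, let
$$\psi_u=\min\{q_s(Y)/q_u(Y),\,4\},$$
so that $\psi_s=1$. Given $(\mathcal H_s,O)$, conditioning on $Y=y$ multiplies the law of $\mathcal H_t$ by $q_t(y)/q_s(y)$. The definition of $\mu_t^y$ therefore gives, on $\{Y=y\}$,
$$\begin{aligned}
g_t-\Delta_t={}&\mathbb E[(\psi_t-1)F_t\mid\mathcal H_s,O,Y=y]\\
&+\mathbb E\big[(1-w_t(y))\big(r(y,\nu_{t,t})-r(a_t,\nu_{t,t})\big)\,\big|\,\mathcal H_s,O\big]\\
&+r(a_t,\mu_t^y)-r(a_t,\nu_t).
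\end{aligned}\tag{9}$$

The weight $1-w_t(y)$ vanishes unless $q_t(y)<q_s(y)/4$. Hence
$$q_s(y)(1-w_t(y))\le4\big(\sqrt{q_s(y)}-\sqrt{q_t(y)}\big)^2.$$
By (4) and (5), the expected absolute values of the second line of (9) sum over $t$ to at most $4\log N/\lambda$.

By Assumption 1 and $p_t(a_t)\ge1/2$, the third line has absolute value at most $\sqrt{2h_{p_t}(\mu_t^y,\nu_t)}$. By Lemma 2 and Cauchy–Schwarz, its total contribution is at most $2\sqrt{T\log N}$.

**Step 4: the first line of (9).** Partition $\{0,\dots,L-1\}$ into $S_0=\{0\}$ and $S_i=\{2^{i-1},\dots,2^i-1\}$ for $1\le i\le I$. Draw $\theta_i$ uniformly from $S_i$, independently of everything else. Set
$$u_i=\max\{t-\theta_i,s\}\quad(0\le i\le I),\qquad u_{I+1}=s,\qquad \xi_{t,i}=\psi_{u_i}-\psi_{u_{i+1}}.$$
Then $\psi_t-1=\sum_{i=0}^I\xi_{t,i}$. Given the $\theta$'s, the variable $\xi_{t,i}$ is determined by $(\mathcal H_{u_i},O,Y)$, and it vanishes unless $\tau_t<t-\theta_i$.

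By the tower property, the first line of (9) has expected absolute value at most $\sum_i\mathbb E|\xi_{t,i}D_{t,u_i}|$. Apply $|\xi D|\le\varepsilon D^2+\xi^2/(4\varepsilon)$ with $\varepsilon=\lambda|S_i|/96$, and average over $\theta_i$. This bounds the last sum by
$$\frac\lambda{96}\sum_{t-L<u\le t}\mathbb E\big[\mathbf 1\{\tau_t<u\}D_{t,u}^2\big]+\sum_{i=0}^I\frac{24\,\mathbb E\xi_{t,i}^2}{\lambda|S_i|}.\tag{10}$$

For $s\le u'\le u\le t$,
$$|\psi_u-\psi_{u'}|\le\frac{4|q_u(Y)-q_{u'}(Y)|}{\max\{q_u(Y),q_{u'}(Y)\}}.$$
Since $(x-x')^2/\max\{x,x'\}\le4(\sqrt x-\sqrt{x'})^2$, inequality (4) yields
$$\mathbb E[(\psi_u-\psi_{u'})^2\mid O]\le64\sum_{v=u'}^{u-1}\iota_v.$$
It follows that $\sum_t\mathbb E\xi_{t,i}^2\le64\cdot2^{i+1}\log N$. For $i<I$, this holds because $u_{i+1}>t-2^{i+1}$. For $i=I$, it follows from (5) and $1/\lambda<2^{I+1}$.

Sum (10) over $t$, using (5), (6), $|S_i|\ge2^{i-1}$ and $I+1\le\log_2(2/\lambda)$. Together with Step 3, this gives
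$$\mathbb E\sum_t|\Delta_t-g_t|\le\frac18\,\mathbb E\sum_t|\Delta_t|+C\,\frac{\log(2/\lambda)\log N}\lambda+2\sqrt{T\log N}.$$
Substitute $|\Delta_t|\le|g_t|+|\Delta_t-g_t|$ and rearrange. ∎

## C Proof of Proposition 2

Split time into $m$ blocks of lengths $L_i$. Give block $i$ an independent fair sign $\epsilon_i$, and draw its outcomes independently from $\nu_{\epsilon_i}$. Let $v=V((\nu_++\nu_-)/2)$. By Khintchine's inequality, the better of $y_+,y_-$ earns in expectation at least
$$Tv+\frac\gamma2\,\mathbb E\Big|\sum_i\epsilon_iL_i\Big|\ge Tv+\frac\gamma2\sqrt{\frac13\sum_iL_i^2}\ge Tv+\frac{\gamma T}{4\sqrt m}.$$

Consider the actions that the recommender would play in a block if no reveal followed the block's first round. They are independent of the block's outcomes, so they earn at most $v$ per round in expectation. Its actual actions differ from these in at most $B$ blocks.

For a fixed schedule, start a block at each reveal. Then $m\le B+1$ and no actions differ, which proves the second claim. Taking $m=T$ likewise gives regret at least $\gamma\sqrt T/4$ for every revealer.

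For the first claim, suppose that $m=\lceil256B^2/\gamma^2\rceil\le T$, and use blocks of length at most $2T/m$. The regret is at least
$$\frac{\gamma T}{4\sqrt m}-\frac{2BT}m\ge\frac{\gamma T}{8\sqrt m}\ge\frac{\gamma^2T}{130B}.$$
Otherwise $T<256B^2/\gamma^2$, and $\gamma\sqrt T/4\ge\gamma^2T/(64B)$. ∎

## D Proof of Proposition 3

Let $P$ be the law of the simulated run. Let $Q$ be its law when stage-$t$ outcomes are drawn from $\mu_t$ instead, with the same costs and thresholds. The *record* of a run consists of the multiplicities, together with the actions and feedback of the executed steps.

Sums over $i$ range over executed steps. We write $t(i)$, $A_i$ and $X_i$ for the stage, action and reward of step $i$. Let $Z$ be the total cost, and put
$$G_\pm=\sum_tg_t^\pm,\qquad W=\sum_tm_tg_t^-,$$
so that $\mathbb EW=JG_-/k$.

**Step 1: change of measure.** Let $H_i=h\big(\Phi(A_i,\mu_{t(i)}),\Phi(A_i,\nu_{t(i)})\big)$. Since $p_t\ge\beta b_t$,
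$$\eta:=\mathbb E_P\sum_iH_i\le K/\beta=\delta/40.$$
We claim that every event $E$ determined by the record satisfies
$$P(E)\le8Q(E)+10\eta.\tag{11}$$

Let $1+\xi_i$ be the square root of the likelihood ratio of $Q$ to $P$ for the feedback at step $i$. Under $P$, given the past and $A_i$, the variable $\xi_i$ has mean $-H_i/2$ and second moment at most $H_i$. By Chebyshev's and Markov's inequalities, the bounds
$$\sum_i(\xi_i+H_i/2)\ge-\tfrac12,\qquad\sum_iH_i\le\tfrac12,\qquad\sum_i\xi_i^2\le\tfrac14$$
fail with probabilities at most $4\eta$, $2\eta$ and $4\eta$, respectively.

When all three hold, every $\xi_i\ge-1/2$, so
$$\sum_i\log(1+\xi_i)\ge\sum_i(\xi_i-\xi_i^2)\ge-1.$$
The likelihood ratio of the record is then at least $e^{-2}>1/8$. This proves (11).

**Step 2: using the base algorithm.** Define
$$U=\sum_i\big(r(y,\mu_{t(i)})-X_i\big),\qquad U'=\sum_i\big(X_i-r(A_i,\nu_{t(i)})\big).$$
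By Assumption 1, both are determined by the record. Moreover, $U+U'=Z+\sum_ig_{t(i)}$.

Under $Q$, the outcomes can all be drawn before the run. The base algorithm's guarantee, together with Doob's inequality for the fluctuations of the comparator's rewards, gives
$$\mathbb E_QU^+\le(\bar R(n)+\sqrt n)+\sqrt n=\rho.$$
Under $P$, the variable $U'$ is a stopped martingale with variance at most $n/4$, so $\mathbb E_P|U'|\le\rho$.

Apply Markov's inequality to both at level $36\rho/\delta$, and use (11). With $\rho'=72\rho/\delta$,
$$P\Big(Z+\sum_ig_{t(i)}>\rho'\Big)\le\frac{8\delta}{36}+10\eta+\frac\delta{36}\le\frac\delta2.\tag{12}$$

**Step 3: exploration cost.** Suppose that $x_T>1$. In the first stage that used $x_T$, the candidate $x_T/2$ was rejected. Raising a threshold only prolongs the run, so $P(Z>x_T/2)>\delta$.

Markov's inequality gives $P\big(W>2JG_-/(k\delta)\big)\le\delta/2$. Together with (12) and $\sum_ig_{t(i)}\ge-W$, this shows that some run satisfies
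$$x_T/2<Z\le\rho'+2JG_-/(k\delta).$$
Every run has $Z\le x_T+1$. Thus, whether or not $x_T>1$,
$$\sum_tc_t=\beta\,\mathbb E_PZ\le3\beta\rho'+\frac{4\beta J}{k\delta}G_-=3\beta\rho'+\frac18G_-.\tag{13}$$

**Step 4: positive gains.** A cut requires a threshold below $T$, and there are $J-1$ such powers of two. For each of them, the threshold rule at the last stage using that value bounds the probability of a cut at that value by $\delta$. Also,
$$P\Big(\sum_tm_t>n\Big)\le\frac{TJ}{kn}\le\frac{KJ}k\le\frac\delta2.$$
Outside these events, every scheduled step is executed. Since $Z\ge0$, (12) implies
$$P\Big(\sum_tm_tg_t>\rho'\Big)\le J\delta.\tag{14}$$

Let $\zeta=2\rho'+2JG_-/k\ge1$, and consider
$$E_1=\{m_tg_t\ge\zeta\text{ for some }t\},\qquad E_2=\{W\le2JG_-/k\}.$$
These events involve disjoint sets of multiplicities, so they are independent, and $P(E_2)\ge1/2$. On their intersection, $\sum_tm_tg_t\ge2\rho'$. Hence (14) gives $P(E_1)\le2J\delta\le1/2$.

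If $g_t\ge\zeta/T$, then $1\le\zeta/g_t\le T$. The least power of two at or above $\zeta/g_t$ is then an available multiplicity, with probability at least $g_t/(2k\zeta)$. The remaining positive gains sum to at most $\zeta$. Therefore
$$1-\exp\Big(-\frac{G_+-\zeta}{2k\zeta}\Big)\le P(E_1)\le2J\delta.$$
Using $-\log(1-x)\le2x$ on $[0,1/2]$ and $kJ\delta\ge1$, we get
$$G_+\le\zeta(1+8kJ\delta)\le9kJ\delta\,\zeta=576\beta J^2\rho'+\frac18G_-.\tag{15}$$
Add (13) and (15), and note that $\beta J^2\rho'\le CKJ^6\rho$. ∎

## E Proofs of Corollary 1 and Theorem 1

*Proof of Corollary 1.* The forecasts $\nu_1,\dots,\nu_t$ are determined by $(t,\mathcal H_{\tau_t})$, so the recommender can run Algorithm 1. Proposition 3 is deterministic, and we apply it to each realization with $y=Y$ and $\mu_t=\mu_t^Y$.

By Lemma 2, its hypothesis fails with probability at most $1/T$. Since $\sum_t(c_t+g_t^+)\le2T$ always,
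$$\mathbb E\sum_t(c_t+g_t^+)\le\frac14\,\mathbb E\sum_tg_t^-+CKJ^6\rho.$$
The corollary follows because
$$c_t+g_t+\tfrac17|g_t|\le\tfrac87(c_t+g_t^+)-\tfrac67g_t^-.\qquad∎$$

*Proof of Theorem 1.* Insert Proposition 1 and Corollary 1 into (1). The terms involving $|g_t|$ cancel, and $\sqrt{T\log N}\le K\sqrt n$. The resulting bound holds for every prior, so Lemma 1 proves the first claim.

For a hard budget, take $\lambda=B/(2T)$ and ignore all heads after the $B$-th. By Chebyshev's inequality, this changes the play with probability at most $2/B$. It therefore adds at most $2T/B$ to the regret. ∎

## F Proof of Corollary 2

Each problem has an outcome that gives all actions the same reward. Suppose that an algorithm has regret at most $x\ge0$ after $n$ rounds with probability $1-n^{-2}$, on every sequence. Pad each prefix with the neutral outcome and take a union bound over prefixes. This gives $\bar R(n)\le x+1$.

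We use three known bounds of this form:

- $x=\widetilde O(\sqrt{\alpha n})$ for feedback graphs with self-loops (Neu, 2015).
- $x=O(\sqrt{Mn\log(Nn)})$ for contextual bandits (Beygelzimer et al., 2011). Here $\mathcal A$ consists of all maps from contexts to arms, and $\mathcal Y$ is the policy class.
- $x=\widetilde O(d^{3/2}\sqrt n)$ for $[0,1]$-valued convex losses on a convex body, observed with conditionally centered noise $\xi$ satisfying $\mathbb Ee^{\xi^2}\le2$ (Bakhtiari et al., 2026).

For convex losses, let $\mathcal A=\mathcal Y$ be a $T^{-3}$-net of the ball containing $\pm e_1$, with $\log N=O(d\log T)$. When the cited algorithm requests a point, play the nearest net point and report a Bernoulli sample whose mean is the observed loss. This run can be coupled with one that receives Bernoulli feedback at the requested points, except with probability $nT^{-3}$. Bernoulli noise meets the stated condition, and rounding costs $O(1)$ in total. Thus $\bar R(n)=\widetilde O(d^{3/2}\sqrt n)$.

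If $T<K$, the claimed bounds are trivial. Otherwise $n\le2T/K$, and Theorem 1 gives the table.

Finally, each problem is 1-contested. For arms, reward exactly one of two fixed arms. For policies, do the same at a context where two policies disagree. For convex optimization, use the losses $(1\pm x_1)/2$. ∎
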